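# Retrieval restored by heating and by further learning in low-activity Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reentrant retrieval boundary that replica symmetric theory gives for Hopfield-type networks is commonly regarded as an artefact. We ask whether the exact model can be reentrant, and prove that it can. We consider the Hebbian network for patterns of activity $a$, at extensive load and with a fixed threshold near the top of its useful range, and let $a\to0$ after the thermodynamic limit. In a scaling window of this limit we find the retrieval boundary in closed form, for both Glauber dynamics and free energy barriers. Two effects follow for sufficiently small $a$. First, a pattern that is lost at $T=0$ from every nearby initial state can be retrieved in a narrow range of positive temperatures, at a load exceeding the zero-temperature boundary by a factor $1+0.147/\ln\ln(1/a)$. Second, at a suitable fixed temperature and threshold, a pattern that has been lost through overloading becomes retrievable again when still more patterns are stored. Both effects come from the reaction field of thermally excited background neurons.

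## 1 Introduction

Retrieval in the Hopfield model [1] is limited by thermal noise and by the crosstalk of the stored patterns. In the replica symmetric (RS) theory of Amit, Gutfreund and Sompolinsky [2] both are harmful, with one small exception: at low temperature the phase boundary bends back [3].

Steffan and Kühn [4] found a much stronger backbending in the generalization of the model to patterns of low activity [5–8]. They observed that in both models it begins just below the de Almeida–Thouless (AT) line, and that replica symmetry breaking reduces it. By analogy with the Parisi–Toulouse hypothesis [9], they conjectured that it is absent from the exact solution. For unbiased patterns a Parisi formula has now been proved [10], and its numerical solution [11] shows no reentrance within numerical accuracy.

A more basic question remains. Is retrieval in the exact model monotone at all? If a memory is lost at some load and temperature, must it stay lost when the network is heated, or when more patterns are added?

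We show that it need not. Put $L=\ln(1/a)$, where $a$ is the activity, and use units in which the signal on an active neuron is close to $1$. For fixed $0<c<1$, take the threshold, load and temperature to be
$$\theta=1-\frac{2\ln L}{cL},\qquad \alpha=\alpha_0\Big(1+\frac r{\ln L}\Big),\qquad T\simeq\frac\tau L,\quad 0\le\tau\le1,$$
with an explicit $\alpha_0$. For small enough $a$, a cued pattern is retained if
$$r<cu-\ln\frac{\pi c\tau}{\sin\pi c\tau},$$
and the network falls silent if the opposite inequality holds. The number $u\in[0,1)$ measures the thermal activity of the neurons that should be off. It vanishes for $\tau<1$ and rises to $1$ in a narrow window at $\tau=1$. For $c\le 1/2$ the gain $cu$ there overtakes the thermal loss. The result is asymptotic in $a$, and the threshold is not optimized.

Noise is known to help recall in certain memories built from structured codes [12]. Ordering upon heating occurs in spin glasses with degenerate spin states [13], and ordering by fluctuations goes back to Villain et al. [14]. The field responsible here is an Onsager reaction, as in the TAP equations [15]. We know of no earlier proof of either effect for a Hebbian network. Our proof uses no replicas. It combines estimates that are uniform over configurations, in the tradition of Newman and of Komlós and Paturi [16], with differential inequalities for the dynamics, an approach developed for spherical spin glasses in [17].

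Sec. 2 defines the model and the scaling regime. In Sec. 3 we derive equations of motion, leaving the estimates on the couplings to two appendices. Sec. 4 contains the phase diagram and its consequences. Sec. 5 compares them with replica theory, and Sec. 6 discusses their scope.

## 2 The Low-Activity Model

Let $\chi_i^\mu\in\{0,1\}$, for $1\le i\le N$ and $0\le\mu\le\alpha N$, be independent with mean $a$. Put $v=a(1-a)$ and $\xi_i^\mu=(\chi_i^\mu-a)/\sqrt v$. The couplings and the energy of a state $n\in\{0,1\}^N$ are
$$J_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad H(n)=-\frac12\sum_{i\ne j}J_{ij}(n_i-a)(n_j-a)+\theta\sum_in_i .$$
This is the model of [4], whose threshold and temperature are $\theta/\sqrt v$ and $T/v$.

Each neuron is updated at rate one, and is then set to $1$ with probability
$$p_i=f\big(\beta(h_i-\theta)\big),\qquad h_i=\sum_{j\ne i}J_{ij}(n_j-a),\qquad f(x)=\frac1{1+e^{-x}},\qquad\beta=\frac1T.$$
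At $T=0$ ties may be broken in any way.

We study the retrieval of pattern $0$. Its *foreground* is $P=\{i:\chi_i^0=1\}$ and its *background* $B$ is the complement. Put $K=aN$. For a given state, let $S\subset P$ be the set of foreground neurons that are off and $Y\subset B$ the set of background neurons that are on. Write
$$\epsilon=|S|/K,\qquad y=|Y|/K .$$

**The scaling regime.** Let $\sigma=\sqrt{\alpha a}$ and $z=(1-\theta)/\sigma$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We let $\alpha,\theta,T$ depend on $a$ in such a way that, as $a\to0$,
$$\frac z{L\sigma}\to c\in(0,1),\qquad\frac{\phi(z)}\sigma\to e^{r-1},\qquad LT\to\tau\in[0,1]. \tag{1}$$
Then $z^2\sim2\ln L$, and $1-\theta$ and $L\sigma^2$ are both of order
$$\omega=(\ln L)/L .$$

We call $\tau<1$ the *cold* case and $\tau=1$ the *warm* case. Put $\gamma=L$ in the cold case and $\gamma=\beta$ in the warm case, and let
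$$\kappa=\tfrac12\gamma^2\sigma^2\sim c^{-2}\ln L,\qquad \rho=\gamma\epsilon,\qquad Z=\kappa y .$$
In the warm case we also assume
$$\lambda_a:=\kappa\,e^{L-\beta\theta+\kappa}\to\lambda\in[0,\infty). \tag{2}$$
In the cold case we set $\lambda_a=\lambda=0$. For $\lambda<1/e$ define $u\in[0,1)$ and $\Delta$ by
$$ue^{-u}=\lambda,\qquad \Delta=r+\ln g(c\tau)-cu,\qquad g(x)=\frac{\pi x}{\sin\pi x},\quad g(0)=1. \tag{3}$$

The retrieval state will lie in the box
$$\mathcal B=\{\rho\le1/c,\ Z\le1\},$$
where $\epsilon=O(1/L)$ and $y=O(1/\ln L)$. Initial states are taken from a larger set $\mathcal N$. It is $\{Z\le1\}$ in the warm case and $\{y\le y_0\}$ in the cold case, with the constant $y_0$ of Lemma 2. The foreground is unrestricted in $\mathcal N$.

**Conventions.** We fix a sufficiently small $a$ and let $N\to\infty$. Constants $C$ depend on neither $a$ nor $N$, while $C_a$ may depend on $a$. The symbol $o(\cdot)$ refers to $a\to0$, uniformly in the state and in large $N$. The symbol $o_N(1)$ refers to $N\to\infty$ at fixed $a$. We write $x_A$ for the vector $x$ with its entries outside $A$ set to zero.

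## 3 The Equations of Motion

### 3.1 General theory

Let $W_{ij}=N^{-1}\sum_{\mu\ge1}\xi_i^\mu\xi_j^\mu$ for $i\ne j$, and $W_{ii}=0$. Put
$$w=Wn,\qquad\langle x\rangle=\|x\|_1/K+L^{-3}.$$
The next two lemmas are proved in Appendices A and B. Their conclusions hold with probability tending to one over the patterns. From now on we fix patterns for which they hold.

**Lemma 1.**

(a) *There is a set $X$ of at most $aK$ sites such that, in every state with $y\le1$,*
$$h_i=1-\epsilon+w_i+e_i\quad(i\in P),\qquad h_j=w_j+e_j\quad(j\in B),$$
*with $|e_i|\le\sqrt a$ outside $X$. Moreover $|P|/K\to1$, and the empirical law of $(W1_P)_i$, $i\in P$, tends to the centred normal law of variance $\sigma^2$.*

(b) *We have $\|W\|\le C_a$ and $\max|W_{ik}|=o_N(1)$. The matrix with entries $W_{ik}^2-\alpha/N$ has norm $o_N(1)$.*

(c) *For all $x,x'\in[-1,1]^N$ with $\|x\|_1,\|x'\|_1\le2K$,*
$$|x\cdot Wx'|\le CK\sqrt{\langle x\rangle\langle x'\rangle}\,\big(\omega+\langle x_B\rangle+\langle x'_B\rangle\big). \tag{4}$$
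*If both vectors are supported in $P$, then*
$$|x\cdot Wx'|\le CK\omega\sqrt{\langle x\rangle\langle x'\rangle(\langle x\rangle+\langle x'\rangle)}. \tag{5}$$

The second lemma describes the firing probabilities in the background. Put
$$\zeta=\lambda_ae^{Z-\kappa\epsilon},\qquad D=\{j\in B:w_j>\tfrac18\},\qquad D'=\{j\in B:w_j>\tfrac1{16}\}.$$

**Lemma 2.** *For a sufficiently small constant $y_0>0$, every state with $y\le2y_0$ has the following properties.*

(a) $|D'|\le C(\omega+y)^2K$.

(b) *We can write $p_B=q+d$, with $q,d$ supported in $B$, $0\le q_j\le a^{4/5}$, $|d_j|\le1$ and $\|d\|_1\le|D|+KL^{-3}$, in such a way that*
$$\Big|\sum_jq_j-\frac{K\zeta}\kappa\Big|\le KL^{-3},\qquad\Big|x\cdot Wq-\frac{2\zeta}\gamma\,x\cdot n\Big|\le KL^{-3} \tag{6}$$
*for all $x\in[-1,1]^N$ with $\|x_B\|_1\le y_0K$.*

The second estimate in (6) is the reaction field. The background neurons that are about to fire are, on average, positively coupled to the neurons that are firing now.

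**Admissible dynamics.** We call a dynamics *admissible* if it is the dynamics of Sec. 2, possibly with some of the following changes.

1. Some $p_i$ with $i\in P$ are raised to $1$, depending on the state and the time.
2. Background neurons may not switch on if this would make $Z>1$.
3. Fixed fields of size at most $a$ are added.

The third change is absorbed in $e_i$, because all later proofs, including that of Lemma 2, need only $|e_i|\le2\sqrt a$.

**Test functions.** Let $A$ be $B$ or the set of all sites. Consider $F=\sum_iF_i(n_i,(Wn_A)_i)$, possibly depending on time as well. Write $\nabla F_i=F_i(1,\cdot)-F_i(0,\cdot)$, and use primes for derivatives in the second argument. Assume that $\nabla F_i,F_i',F_i'',F_i'''$ are bounded by $C_a$.

Neuron $k$ flips at rate $|p_k-n_k|$. Taylor's formula and Lemma 1(b) therefore give, for the generator $\mathcal L$,
$$\mathcal LF=\sum_i(p_i-n_i)\nabla F_i+F'\cdot W(p-n)_A+\frac{\sigma^2}{2K}\|(p-n)_A\|_1\sum_iF_i''+o_N(1)N. \tag{7}$$

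A flip of neuron $k$ changes $F$ by at most $|(WF')_k|+C_a$. The squares of these changes sum to at most $C_aN$. Let $M_t$ be the martingale part of $F$. Its exponential supermartingale with parameter $\pm N^{-1/2}$ gives
$$\mathbb P\Big(\sup_{t\le 2L}|M_t|>N^{0.9}\Big)\le C_ae^{-N^{0.4}}.$$
Put $t_N=\exp(N^{1/4})$. By a union bound, this estimate holds at once for all time windows starting in $N^{-1}\mathbb Z\cap[0,t_N]$. All statements about trajectories below are made on this event. Its probability tends to one uniformly in the initial state.

On this event drift inequalities can be integrated like ordinary differential inequalities. A test function cannot cross an interval of length of order $N$ against a drift of order $N$. If $\mathcal LF\le-kF+A_0$ during $[t-L,t]$, with $k\ge\frac12$ and $A_0\ge0$, then
$$F(t)\le e^{-kL}F(t-L)+A_0/k+o_N(1)N .$$
Whenever we use this, $F\le CLK$ by (4), so the first term can be dropped.

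### 3.2 The background

**Lemma 3.** *Let $\lambda<1/e$, and start an admissible dynamics in $\mathcal N$. For $2L\le t\le t_N$,*
$$Z\le u+o(1),\qquad|D|\le C\omega^2K,$$
*and in the cold case $y\le C\omega^2$. If also $\rho$ is bounded by a constant during $[t-L/2,t]$, then $Z$ and $\zeta$ both equal $u+o(1)$ at time $t$.*

*Proof.* In the cold case, Lemma 2 gives
$$\mathcal Ly\le-y+C(\omega+y)^2\le-y/2+C\omega^2$$
for $y\le2y_0$, if $y_0$ is small. All claims follow.

In the warm case, for $Z\le2$, Lemma 2 gives
$$\mathcal LZ=-Z+\lambda_ae^{Z-\kappa\epsilon}+o(1). \tag{8}$$
A wall at $Z=1$ only lowers this drift. The function $\lambda e^Z-Z$ is positive below $u$, and negative between $u$ and a point larger than $1$. Hence $Z\le u+o(1)$ from time $L$ on, and the wall is not met again. If $\rho$ is bounded, then $\kappa\epsilon=o(1)$, and (8) gives the last claim.

It remains to bound $D$. Choose a smooth convex $\varphi$ that vanishes below $1/16$ and has slope $1$ above $1/8$. Put $V=\sum_{j\in B}\varphi(w_j)$, and let $x_j=\varphi'(w_j)$ on $B$ and $x_j=0$ on $P$. Then
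$$|D|\le CV,\qquad|D|\le\|x\|_1\le|D'|=o(K),\qquad x\cdot Wn\ge V+\|x\|_1/16 .$$
The last inequality follows from convexity. By (4) and (6),
$$\begin{aligned}
|x\cdot Wp_P|&\le CK\sqrt{\langle x\rangle}\,(\omega+\langle x\rangle)\le K\langle x\rangle/32+CK\omega^2,\\
|x\cdot Wd|&\le CK\langle x\rangle(\omega+\langle x\rangle)=o(1)K\langle x\rangle,\\
|x\cdot Wq|&\le o(1)\|x\|_1+KL^{-3}.
\end{aligned}$$
The second-order term in (7) is at most $C\sigma^2|D'|\le C\omega^2K$. Hence $\mathcal LV\le-V+C\omega^2K$ from time $L$ on, which proves the bound on $D$. ∎

We can now describe the input to the foreground. For $i\in P$ put
$$b_i=\gamma\big(1-\theta+(W1_P)_i\big),\qquad\eta_i=\gamma(W1_Y)_i .$$
The field $b_i$ is quenched, and $\eta_i$ is produced by the background. Outside $X$,
$$\gamma(h_i-\theta)=b_i+\eta_i-\rho-\gamma(W1_S)_i+o(1). \tag{9}$$
By Lemma 1(a), the measure $(\gamma/K)\sum_{i\in P}\delta_{b_i}$ converges as $N\to\infty$ to the density
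$$\frac{\phi(z)}\sigma\exp\Big(\frac{zb}{\gamma\sigma}-\frac{b^2}{4\kappa}\Big),\qquad\text{which tends to } e^{r-1+cb}\text{ as }a\to0. \tag{10}$$
Since $0<c<1$, dominated convergence applies to integrands bounded by $C\min(1,e^{-b})$.

Call $E\in\mathbb R^P$ *negligible* if
$$|x\cdot E|\le o(1)\,(\|x\|_1+K/L)\qquad\text{for all }x\in[-1,1]^P.$$
Testing against the signs of the large entries shows that such a vector has $E_i=o(1)$ outside a set of $o(K/L)$ sites.

At the times covered by Lemma 3 we have $\langle d\rangle\le C\omega^2$. By (4),
$$\gamma|x\cdot Wd|\le CKL\omega^2\sqrt{\langle x\rangle}\le CKL^{3/2}\omega^2\big(\langle x\rangle+1/L\big).$$
Since $L^{3/2}\omega^2\to0$, the vector $\gamma(Wd)_P$ is negligible. In the cold case the same computation shows that $\eta$ itself is negligible.

Insert this and (6) in (7). For $F=\sum_{i\in P}F_i(n_i,\eta_i)$ we obtain
$$\mathcal LF=\sum_{i\in P}\Big[(p_i-n_i)\nabla F_i+(2\zeta n_i-\eta_i+E_i)F_i'+(Z+\zeta+o(1))F_i''\Big]+o_N(1)N. \tag{11}$$
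Here $E$ is negligible, and the coefficient of $F_i''$ lies in $[0,2]$.

If $\rho$ is bounded, (5) gives
$$\gamma|x\cdot W1_S|\le CK(\ln L)L^{-1/2}(\langle x\rangle+1/L).$$
Thus $\gamma(W1_S)_P$ is then negligible too, and (9) becomes
$$\gamma(h_i-\theta)=b_i+\eta_i-\rho+o(1)\quad\text{outside a set of }o(K/L)\text{ sites.} \tag{12}$$

### 3.3 A single foreground neuron

Equations (11) and (12) suggest the process on $\{0,1\}\times\mathbb R$ with generator
$$\mathcal A_b=\big(f(b+\eta)-n\big)\nabla+(2un-\eta)\partial_\eta+2u\,\partial_\eta^2 .$$
Let $\psi_b(t,n,\eta)$ be the probability that this neuron, started from $(n,\eta)$, is off at time $t$.

**Lemma 4.** *For $0\le u<1$ we have $\nabla\psi_b\le0$. Uniformly in $b$, and for $k=1,2,3$,*
$$|\nabla\psi_b|+|\partial_\eta^k\psi_b|\le Ce^{-t/4},\qquad|\psi_b-f(-b-u)|\le Ce^{-t/4}(1+|\eta|).$$

*Proof.* The density proportional to $\exp\big(n(b+\eta)-\eta^2/(4u)\big)$ is invariant under both the jump part and the diffusion part. Under it the neuron is off with probability $f(-b-u)$. For $u=0$ the same holds with $\eta=0$.

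Couple two copies $(n,\eta)$ and $(\tilde n,\tilde\eta)$ through the same Brownian motion, update times and uniform variables. This coupling preserves the coordinatewise order, so $\nabla\psi_b\le0$. Put $d_1=\mathbb E|n-\tilde n|$ and $d_2=\mathbb E|\eta-\tilde\eta|$. Since $f'\le1/4$ and $u<1$,
$$\dot d_1\le-d_1+d_2/4,\qquad\dot d_2\le-d_2+2d_1 .$$
So $d_1+d_2/3$ decays at rate at least $1/4$. This gives the bounds on $\nabla\psi_b$ and on $\psi_b-f(-b-u)$.

The Duhamel series around the diffusion part shows that $\psi_b$ is smooth in $\eta$, with derivatives bounded on finite time intervals. Differentiating the backward equation gives
$$\partial_t\psi_b^{(k)}=(\mathcal A_b-k)\psi_b^{(k)}+\sum_{l<k}\binom kl f^{(k-l)}(b+\eta)\,\nabla\psi_b^{(l)},$$
with zero initial data for $k\ge1$. Duhamel's formula and induction on $k$ give the remaining bounds. ∎

The background thus lowers the threshold of a foreground neuron by $u/\gamma$.

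### 3.4 The foreground

Averaging over the density (10) leads to the map
$$\mathcal F(\rho)=\int e^{r-1+cb}f\Big(\frac{\rho-b-u}\tau\Big)\,db=\frac1c\,e^{\Delta-1+c\rho}. \tag{13}$$
For $\tau=0$ the function $f(\cdot/\tau)$ is read as a step function.

**Proposition 5.** *Let $\lambda<1/e$, fix constants $0\le\rho_-\le\rho_+$, and start an admissible dynamics in $\mathcal N$. Suppose that $5L\le t\le t_N$ and that $\rho_-\le\rho\le\rho_+$ during $[t-2L,t)$. Then*
$$\rho(t)\le\mathcal F(\rho_+)+o(1).$$
*For the unmodified dynamics, also $\rho(t)\ge\mathcal F(\rho_-)-o(1)$.*

*Proof.* We have
$$\mathcal L\rho=-\rho+\frac\gamma K\sum_{i\in P}(1-p_i). \tag{14}$$
In the cold case $\eta$ is negligible. By (10) and (12), the last term of (14) is at most $\mathcal F(\rho_+)+o(1)$. For the unmodified dynamics it is also at least $\mathcal F(\rho_-)-o(1)$. Integrating proves the claim.

In the warm case, fix a large constant $M$ and split $P$ into three parts. We may assume $t-L\in N^{-1}\mathbb Z$, since $\rho$ changes by $o_N(1)$ in time $1/N$.

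(i) *Sites with $|b_i|\le M$.* There are $O(K/L)$ of them. For $t-L\le s\le t$ put
$$\Psi(s)=\sum_{|b_i|\le M}\psi_{b_i-\rho_+}(t-s,n_i,\eta_i).$$
Then $\Psi(t)$ is the number of these sites that are off at time $t$. During this window $Z$ and $\zeta$ equal $u+o(1)$, by Lemma 3. By (11), the backward equation and Lemma 4,
$$(\partial_s+\mathcal L)\Psi=\sum_{|b_i|\le M}\big[p_i-f(b_i-\rho_++\eta_i)\big]\nabla\psi_{b_i-\rho_+}+e^{-(t-s)/4}\,o(K/L)+o_N(1)N .$$
By (12), the bracket is at least $-o(1)$ outside $o(K/L)$ sites. Since $\nabla\psi\le0$, the sum is at most $e^{-(t-s)/4}o(K/L)$. Now integrate over $s$, and evaluate $\Psi(t-L)$ using Lemma 4 and $\|\eta\|_1\le CLK$. This gives
$$\Psi(t)\le\sum_{|b_i|\le M}f(\rho_+-b_i-u)+o(K/L).$$
For the unmodified dynamics, the same argument with $\rho_-$ gives the reverse inequality.

(ii) *Sites with $b_i<-M$.* By (10), there are at most $Ce^{-cM}K/L$ of them.

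(iii) *Sites with $b_i>M$.* On these sites put
$$x_i=f(-b_i-\eta_i),\qquad G_i=\ln(1+e^{-b_i-\eta_i}),\qquad G=\sum G_i.$$
Then $G_i'=-x_i$ and $0\le G_i''\le x_i$. With $\eta^-=\max(-\eta,0)$, we also have
$$x_i\le G_i\le x_i(1+G_i)\le x_i(2+\eta_i^-).$$
Therefore (11) gives
$$\mathcal LG+\tfrac12G\le\sum x_i\big(\eta_i+\tfrac12\eta_i^-+4\big)+o(K/L)\le C\sum_{b_i>M}e^{-b_i}+o(K/L).$$
The last step uses $x_i\le e^{-b_i-\eta_i}$ and the fact that the bracket is negative for $\eta_i<-8$. Hence, from time $3L$ on,
$$G\le\big(Ce^{-(1-c)M}+o(1)\big)K/L.$$
By (12), the sum of $1-p_i$ over these sites is at most $e^{\rho_++1}G+o(K/L)$. The number of them that are off relaxes to this sum at rate one. At time $t$ it is therefore at most $\big(Ce^{\rho_+-(1-c)M}+o(1)\big)K/L$.

Add the three contributions, use (10), and let $M\to\infty$ after $a\to0$. ∎

## 4 Results

### 4.1 The phase diagram

For $T>0$ and a set of states $\mathcal C$, let $\pi_{\mathcal C}$ be the Gibbs measure conditioned on $\mathcal C$. Let $\partial\mathcal C$ be the set of states in $\mathcal C$ from which one flip leads outside. By stationarity of the dynamics confined to $\mathcal C$,
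$$\mathbb P_{\pi_{\mathcal C}}(\text{exit from }\mathcal C\text{ by time }t)\le Nt\,\pi_{\mathcal C}(\partial\mathcal C). \tag{15}$$
The quantity $-T\ln\pi_{\mathcal C}(\partial\mathcal C)$ is the free energy barrier around $\mathcal C$.

**Theorem.** *Assume (1), and in the warm case (2). For all sufficiently small $a$, the following hold with probability tending to one as $N\to\infty$.*

(i) **Retrieval.** *Let $\lambda<1/e$ and $\Delta<0$. Start anywhere in $\mathcal N$, hold the foreground neurons on until time $5L$, and then release them. The state lies in $\mathcal B$ for all $5L\le t\le t_N$. If $T>0$, then also $\pi_{\mathcal B}(\partial\mathcal B)\le e^{-N/C_a}$, so the dynamics started from $\pi_{\mathcal B}$ stays in $\mathcal B$ for a time exponential in $N$.*

(ii) **Silence.** *Let $\lambda<1/e$ and $\Delta>0$. From any initial state in $\mathcal N$, only $o(K)$ neurons fire at any time $CL\le t\le t_N$. At $T=0$ the set $\mathcal N\cap\{\epsilon\le1/2\}$ contains no fixed point. At $T>0$ each of its nonempty subsets $\mathcal C$ has $\pi_{\mathcal C}(\partial\mathcal C)\ge1/(CLN)$.*

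(iii) **Unstable background.** *Let $\lambda>1/e$. From any initial state in $\mathcal B$, the dynamics leaves $\mathcal B$ by time $L$.*

*Proof.* (i) Here $\mathcal F(1/c)=e^\Delta/c<1/c$. Holding the foreground on is admissible, and Lemma 3 keeps $Z$ below $1$ from time $2L$ on. At a first time after the release with $\rho>1/c$, Proposition 5 would give $\rho\le e^\Delta/c+o(1)$. This is impossible.

For the barrier, tilt $\pi_{\mathcal B}$ by the factor $e^{a|S|}$. The tilted measure is stationary for an admissible dynamics confined to $\mathcal B$. Fix $\rho_1\in(e^\Delta/c,1/c)$, and put $k_1=\rho_1K/\gamma$ and $k_2=\lfloor K/(c\gamma)\rfloor$. Proposition 5, applied at time $5L$, shows that $\{|S|\le k_1\}$ has tilted probability at least $1/2$. Hence
$$e^{ak_2}\,\pi_{\mathcal B}(|S|=k_2)\le\pi_{\mathcal B}\big(e^{a|S|}\big)\le2e^{ak_1}.$$
So the face $|S|=k_2$ has exponentially small weight. The other face of $\mathcal B$ is treated in the same way, with the tilt $e^{a|Y|}$ and Lemma 3. The last claim follows from (15).

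(ii) We first show that there is no return from a large constant value $R$ of $\rho$. Put $R_k=2^kR$ and $U_k=\{i\in P:b_i\le R_k/2\}$. As $N\to\infty$,
$$\frac\gamma K|U_k|\to I(R_k),\qquad I(x)=\gamma\,\Phi\Big(-z+\frac x{2\gamma\sigma}\Big).$$
By (10), $I(x)\to c^{-1}e^{r-1+cx/2}$ for fixed $x$. We can thus choose $R$ with $I(R)-I(0)\ge8R$. The function $I$ is convex until it reaches $\gamma/2$, and $I(\gamma/16)\ge\gamma-1$. Hence $I(x)\ge\min(8x,\gamma-1)$ for all $x\ge R$.

Apply (11) to $F=\sum_{i\in U_k}\sqrt{1+\eta_i^2}$. Since $|U_k|\ge K/L$, it gives $\mathcal LF\le-F+C|U_k|$. From time $3L$ on, therefore,
$$\sum_{i\in U_k}|\eta_i|\le C|U_k|,$$
with $C$ independent of $R$ and $k$.

Now let $R_k\le\rho<2R_k$. Then $\gamma|U_k|/K\ge\min(3\rho,\gamma-2)$, so $|U_k|\ge|S|/2$. By (5) and $\epsilon\ge1/L$,
$$\sum_{i\in U_k}\gamma|(W1_S)_i|\le C\omega\epsilon^{-1/2}\rho\,|U_k|=o(1)\rho\,|U_k| .$$
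By (9) and Markov's inequality, $\gamma(h_i-\theta)\le-\rho/4$ on all but a fraction $C/\rho+o(1)$ of $U_k$. At those sites $p_i\le e^{-\rho/4}$. If $R$ is large enough, (14) gives, for all $\rho\ge R$,
$$\mathcal L\rho\ge-\rho+\Big(1-\frac C\rho-o(1)\Big)\min(3\rho,\gamma-2)\ge\min\big(\rho,\,(1-o(1))\gamma-\rho\big). \tag{16}$$

Let $t^*$ be the first time $t\ge3L$ with $\rho\ge R+1$. By (16), $\epsilon=1-o(1)$ from time $t^*+2L$ on. Since $y=o(1)$ by Lemma 3, only $o(K)$ neurons then fire.

It remains to bound $t^*$. By (13), $\mathcal F(\rho)\ge e^\Delta\rho$ and $\mathcal F(0)>0$. So there is a constant $\delta>0$ with $\mathcal F(\rho)\ge\rho+2\delta$ for all $\rho\ge0$. Apply Proposition 5 repeatedly with $\rho_+=R+1$. By induction, $\rho\ge k\delta$ during $[3L+2kL,t^*)$. Hence $t^*\le CL$. The statement on fixed points is immediate, and the one on barriers follows from (15).

(iii) In $\mathcal B$, (8) reads $\mathcal LZ=\lambda e^Z-Z+o(1)$. This is bounded below by a positive constant. ∎

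### 4.2 Heating and learning

Fix $c\in(0,1)$ and $\theta=1-2\ln L/(cL)$. Let $z_0>1$ solve $z_0\phi(z_0)=(1-\theta)/e$, and put
$$\alpha_0=\frac{(1-\theta)^2}{a z_0^2}\sim\frac{2\ln L}{c^2aL^2},\qquad\alpha=\alpha_0\Big(1+\frac r{\ln L}\Big).$$
The first two conditions in (1) then hold. At $T=0$ we have $\Delta=r$, so $\alpha_0$ marks the zero-temperature boundary in this window.

Every $\lambda>0$ in (2) is attained by some $\beta=L+O(\ln L)$. At fixed $\beta$ and $\theta$, the number $\kappa\sim c^{-2}\ln L$ is proportional to $\alpha$. Hence $\lambda$ is proportional to $e^{r/c^2}$.

**Corollary 1 (heating).** *Let $0<r<c-\ln g(c)$. For small $a$, the pattern is lost at $T=0$, in the sense of (ii). At the same load and threshold, it is retrieved at a temperature $T\sim1/L$, in the sense of (i).*

*Proof.* At $T=0$, $\Delta=r>0$. In the warm case, $\Delta=r+\ln g(c)-cu$, which is negative for $u$ close to $1$. ∎

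The range of $r$ is nonempty for every $c\le1/2$, because $\ln g$ is convex and $\pi/2<e^{1/2}$. At $c=0.287$ its upper end is $0.1476\ldots$, which gives the factor quoted in the abstract.

**Corollary 2 (learning).** *For small $a$ there are a threshold, a temperature and loads $\alpha_1<\alpha_2<\alpha_3$ such that the pattern is retrieved at $\alpha_1$, lost at $\alpha_2$, and retrieved at $\alpha_3$.*

*Proof.* Take $c=1/4$, so that $\ln g(c)=0.1050\ldots$. Choose $T$ so that $u=3/4$ at $r=0.05$. Then $\lambda=\frac34e^{-3/4+16(r-0.05)}$, and (3) gives the following.

| $r$ | $u$ | $\Delta$ | outcome |
|---|---|---|---|
| $-0.2$ | $\ge0$ | $<-0.09$ | retrieval |
| $0$ | $<0.2$ | $>0.05$ | silence |
| $0.05$ | $0.75$ | $<-0.03$ | retrieval |

∎

Each statement has probability tending to one. They therefore hold together for a single network that learns its patterns one after another.

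## 5 Relation with Replica Theory

The remarks in this section are heuristic and are not used in the proofs.

The RS single-site Hamiltonian of [4] contains a term quadratic in the neural variable, proportional to $\alpha C/(1-C)$, where $C$ now denotes their response parameter. For unbiased patterns this term is a constant. At low activity it shifts the threshold by about $\alpha C/2$. In our regime $C$ is dominated by the background, with $C\simeq a\beta y$. The shift is then $\sigma^2\beta y/2=Tu$, in agreement with Lemma 4.

The gain in (3) is thus of first order in $c$. The thermal loss, $\ln g(c)\simeq\pi^2c^2/6$, is of second order, because the fields in the foreground are already broadened by crosstalk. This is why heating can win. Adding patterns can win because the background activity depends exponentially on the load.

The AT condition of [4] places the instability at $T$ of order $\sigma^2$, which is $\tau=0$ on our scale. The reentrance proved here lies far above it. Our theorem therefore does not decide whether the exact boundary is vertical below the AT line, as Steffan and Kühn proposed. It shows that, whatever happens there, the exact phase diagram of their model can be reentrant.

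They also report sharp bends in the RS boundary, where the retrieval state changes its direction of instability. The point $u=1$, $\Delta=0$ is a corner of this kind. Collapse of the foreground gives way there to runaway firing in the background.

## 6 Summary and Discussion

We have determined the retrieval boundary of the low-activity Hopfield model in a high-threshold scaling window. Retrieval there is monotone neither in the temperature nor in the load. In particular, at fixed threshold and temperature, the loads at which a pattern is retrievable need not form an interval, so they cannot always be described by a single storage capacity.

On the scale of this window the static and dynamic boundaries coincide. For $\lambda<1/e$, one side has an extensive barrier, and on the other every nearby state decays in a time independent of $N$. Neither the nonextensive barriers nor the dynamical freezing considered in [4] shifts the boundary at this resolution.

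The proof gives no useful explicit bound on $a$, and says nothing about $a=0.1$. The favourable temperatures form a window of relative width of order $1/L$. The loads are extensive, but smaller than the value $1/(2aL)$ expected at the optimal threshold by a factor of order $\omega$. It remains open how large $a$ can be before the effect disappears, and whether heating can raise the capacity once the threshold is optimized at each temperature.

## Appendix A: The Crosstalk Matrix

Here we prove Lemma 1. We condition on pattern $0$, for which $|P|/K\to1$.

(a) For $y\le1$, pattern $0$ contributes $(1-\epsilon)\chi_i^0+O(a)$ to $h_i$. The other patterns contribute $w_i-a(W\mathbf 1)_i$.

Let $A$ be $P$ or the set of all sites. For $i\ne j$, the pair $\big((W1_A)_i,(W1_A)_j\big)$ is a sum over $\mu$ of independent centred vectors, with fourth moments at most $C_aN^{-2}$. By the central limit theorem it converges to two independent Gaussians of variance $\lim\alpha|A|/N$. Chebyshev's inequality then gives convergence of the empirical laws.

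Let $X$ be the set where $a|(W\mathbf 1)_i|>\sqrt a/2$. Its density tends to $2\Phi(-1/(2\sigma))$, which is smaller than $a^2$.

(b) The bound on $\|W\|$ is the standard norm bound for matrices with independent bounded entries [18]. The bound on the entries follows from Hoeffding's inequality.

Let $\Gamma_{ik}=W_{ik}^2-\alpha/N$. In $\mathbb E\operatorname{tr}\Gamma^4$, terms with a repeated index contribute at most $C_a/N$. The other terms contribute $(1+o_N(1))N^4\,\mathbb E[\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41}]$. This tends to zero, because $\sqrt N(W_{12},W_{23},W_{34},W_{41})$ converges with all moments to independent Gaussians of variance $\alpha$.

(c) Let $\ell(t)=\ln\mathbb Ee^{t(\chi-a)}$, where $\chi$ is Bernoulli with mean $a$. For $t\le L/2$ we have $\ell(t)\le a(e^t-1-t)\le\sqrt a\,t^2$. For $t\ge L/2$ we have $\ell(t)\le t$. This gives a weak form of the Kearns–Saul inequality [19],
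$$\ell(t)\le2t^2/L. \tag{17}$$

Fix $s,s'\ge L^{-3}$ and $x,x'\in\{0,\pm1\}^N$, with at most $sK$ and $s'K$ nonzero entries. Then $x\cdot Wx'$ is a sum of at most $\alpha N$ independent copies of the centred variable
$$Q=Q_1Q_2-Q_0,\qquad Q_1=\frac{\xi\cdot x}{\sqrt N},\quad Q_2=\frac{\xi\cdot x'}{\sqrt N},\quad Q_0=\frac1N\sum_ix_ix_i'\xi_i^2 .$$
By (17), $\mathbb E\exp\big(LQ_1^2/(24s)\big)\le2$. For large $N$ we also have $\mathbb EQ_1^8\le C(as)^4$. The same bounds hold for $Q_2$, with $s'$. The variable $Q_0$ is bounded by $1/a$, has mean at most $a\sqrt{ss'}$ in modulus, and has variance $o_N(1)$.

For $|t|\sqrt{ss'}\le L/100$, the Cauchy–Schwarz inequality now gives
$$\mathbb Ee^{tQ}\le1+t^2(\mathbb EQ^4)^{1/2}\big(\mathbb Ee^{2|tQ|}\big)^{1/2}\le1+Ct^2a^2ss' .$$
Hence $\mathbb E\exp(t\,x\cdot Wx')\le\exp(Ct^2\sigma^2ss'K)$.

Consider a family of at most $e^{\mathcal EK}$ such pairs. Apply Chernoff's bound with $|t|\sqrt{ss'}=\min(\sqrt{\mathcal E}/\sigma,L/100)$. With probability tending to one, every pair in the family satisfies
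$$|x\cdot Wx'|\le CK\sqrt{ss'}\,\big(\sigma\sqrt{\mathcal E}+\mathcal E/L\big).$$

Sort the pairs into finitely many classes, according to the dyadic ranges of $\langle x\rangle,\langle x'\rangle,\langle x_B\rangle,\langle x'_B\rangle$. Counting supports and signs, we may take
$$\mathcal E=C\big(1+L\langle x_B\rangle+L\langle x_B'\rangle\big).$$
For vectors supported in $P$ we may take $\mathcal E=C(\langle x\rangle+\langle x'\rangle)\ln L$. Since $L\sigma^2\le C\omega$, these choices give (4) and (5) for vectors in $\{0,\pm1\}^N$.

The general case follows by convexity. Indeed, for integers $k,k'$, the extreme points of
$$\{x\in[-1,1]^N:\|x_P\|_1\le k,\ \|x_B\|_1\le k'\}$$
lie in $\{0,\pm1\}^N$. ∎

## Appendix B: The Reaction Field

Here we prove Lemma 2. We take $y_0\le1/200$.

(a) Let $U\subset D'$ have size $sK$, with $s\le\omega+y$. By (4),
$$\frac s{16}\le\frac{1_U\cdot Wn}K\le C\sqrt{s+L^{-3}}\,(\omega+y).$$
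So $s\le C(\omega+y)^2$. This is less than $(\omega+y)/2$ when $y_0$ is small. Hence $D'$ itself satisfies the bound.

(b) In both cases, first put
$$q_j=e^{\gamma(w_j-\theta)}\,1\{w_j\le\tfrac18\}\quad(j\in B),\qquad\Lambda=e^{L-\gamma\theta+\kappa(1-\epsilon+y)}.$$
Then $q_j\le a^{4/5}$ and $\Lambda\le L^C$. We shall prove
$$\sum_jq_j=K\Lambda+O(KL^{-4}),\qquad x\cdot Wq=\Lambda\gamma\sigma^2\,x\cdot n+O(KL^{-4}). \tag{18}$$
By convexity it suffices to treat $n$ and $x$ in the family $\mathcal X$ of vectors in $\{0,\pm1\}^N$ with at most $2y_0K$ nonzero entries in $B$. This family has at most $e^{KL}$ members.

(i) *Overlaps with the other patterns.* For $\mu\ge1$ put $m_\mu(x)=(Nv)^{-1}\sum_i(\chi_i^\mu-a)x_i$. With probability tending to one, all $x,x'\in\mathcal X$ satisfy
$$\max_\mu|m_\mu(x)|\le3y_0,\qquad\sum_\mu|m_\mu(x)|^3\le C,\qquad v\sum_\mu m_\mu(x)m_\mu(x')=\frac{\sigma^2}K\,x\cdot x'+O(a). \tag{19}$$
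The first bound holds because no other pattern shares more than $2aK$ active sites with $P$.

In the third relation, the left side equals
$$N^{-1}x\cdot Wx'+N^{-2}\sum_ix_ix_i'\sum_{\mu\ge1}(\xi_i^\mu)^2.$$
The first term is $O(a)$ by (4). The inner sum in the second is $(\alpha+o_N(1))N$, uniformly in $i$.

For the second bound, (17) gives $\mathbb E\exp(KLm_\mu^2/C)\le2$, and $|m_\mu|\le2$ always. So, for a larger constant $C$,
$$\mathbb E\exp\big(KL|m_\mu|^3/C\big)=1+O\big((KL)^{-1/2}\big).$$
Multiply over $\mu$, and apply Markov's inequality and a union bound over $\mathcal X$.

(ii) *Conditional means.* Fix $n$ and $x$. Let $A$ be the union of $P$ with their supports, so that $|A|\le2K$. By (4), the sites $j\in A$ contribute $O(a^{4/5}K)$ to both sums in (18).

Condition on the pattern entries at the sites of $A$. They determine $m_\mu=m_\mu(n)$ and $m'_\mu=m_\mu(x)$, and we assume that these satisfy (19). For $j\notin A$ the pairs
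$$w_j=\sum_\mu(\chi_j^\mu-a)m_\mu,\qquad w_j':=(Wx)_j=\sum_\mu(\chi_j^\mu-a)m_\mu'$$
are independent and identically distributed.

We have $|\ell'''(t)|\le ae^{|t|}$, and $4\gamma|m_\mu|\le L/8$. Taylor's formula, Hölder's inequality and (19) give, for $|t|\le4\gamma$,
$$\ln\mathbb Ee^{tw_j}=\frac{t^2\sigma^2}2(1-\epsilon+y)+O(\sqrt a),$$
$$\frac{\mathbb E[w_j'e^{\gamma w_j}]}{\mathbb Ee^{\gamma w_j}}=\sum_\mu m_\mu'\,\ell'(\gamma m_\mu)=\frac{\gamma\sigma^2}K\,x\cdot n+O(\sqrt a).$$
In the same way, $\mathbb Ee^{\pm w_j'}\le2$. The cutoff at $1/8$ changes these means by at most
$$\mathbb E\big[(1+|w_j'|)e^{\gamma w_j};\,w_j>\tfrac18\big]\le Ce^{-\gamma/8}\big(\mathbb Ee^{4\gamma w_j}\big)^{1/2}\le a^{1/9}.$$
Since $Ne^{-\gamma\theta}\le KL^C$, the conditional means of the sums over $j\notin A$ agree with (18).

(iii) *Concentration.* We use Bernstein's inequality [18]. A sum of at most $N$ independent variables of subexponential norm at most $b$ deviates from its mean by more than $t$ with probability at most
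$$2\exp\Big(-\frac1C\min\Big(\frac{t^2}{Nb^2},\frac tb\Big)\Big).$$
For the variables $q_j$ and $q_jw_j'$ we may take $b=Ca^{4/5}$. With $t=KL^{-4}$, the probability is at most $2\exp(-KL^{-8}a^{-3/5}/C)$. This survives the union bound over the $e^{2KL}$ pairs $(n,x)$, and (18) follows.

(iv) *Conclusion.* In the warm case $\Lambda=\zeta/\kappa$ and $\Lambda\gamma\sigma^2=2\zeta/\gamma$, so (18) implies (6). Outside $D\cup X$ we have $p_j=q_j(1+O(L\sqrt a))$. Hence $d=p_B-q$ satisfies $\|d\|_1\le|D|+KL^{-3}$.

In the cold case, outside $D\cup X$ we have $h_j-\theta\le-1/2$. Thus $p_j\le2e^{-(\beta-L)/2}q_j$ there, with $p_j=0$ if $T=0$. Since $\tau<1$, the prefactor is bounded by a positive power of $a$. By (18), $\|p_B\|_1\le|D|+KL^{-3}$. As $\zeta=0$, we may replace $q$ by $0$ and take $d=p_B$. ∎

## References

[1] J.J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982)

[2] D.J. Amit, H. Gutfreund and H. Sompolinsky, Ann. Phys. (N.Y.) **173**, 30 (1987)

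[3] J.P. Naef and A. Canning, J. Phys. I France **2**, 247 (1992)

[4] H. Steffan and R. Kühn, *Replica symmetry breaking in attractor neural network models*, Z. Phys. B **95**, 249 (1994); arXiv:cond-mat/9404036

[5] M.V. Tsodyks and M.V. Feigel'man, Europhys. Lett. **6**, 101 (1988)

[6] J. Buhmann, R. Divko and K. Schulten, Phys. Rev. A **39**, 2689 (1989)

[7] H. Horner, Z. Phys. B **75**, 133 (1989)

[8] C.J. Perez-Vicente and D.J. Amit, J. Phys. A **22**, 559 (1989)

[9] G. Parisi and G. Toulouse, J. Physique Lett. **41**, L361 (1980)

[10] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306

[11] A. Alessandrelli and A. Fachechi, *Towards equilibrium physics of the Hopfield model: preliminary results on the numerical solution of the Parisi formula*, arXiv:2612.23419

[12] A. Karbasi, A.H. Salavati, A. Shokrollahi and L.R. Varshney, *Noise facilitation in associative memories of exponential capacity*, arXiv:1403.3305

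[13] N. Schupper and N.M. Shnerb, Phys. Rev. Lett. **93**, 037202 (2004); A. Crisanti and L. Leuzzi, Phys. Rev. Lett. **95**, 087201 (2005)

[14] J. Villain, R. Bidaux, J.-P. Carton and R. Conte, J. Physique **41**, 1263 (1980)

[15] D.J. Thouless, P.W. Anderson and R.G. Palmer, Phil. Mag. **35**, 593 (1977)

[16] C.M. Newman, Neural Networks **1**, 223 (1988); J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988)

[17] G. Ben Arous, R. Gheissari and A. Jagannath, *Bounding flows for spherical spin glass dynamics*, Commun. Math. Phys. **373**, 1011 (2020)

[18] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorems 2.8.1 and 4.4.5

[19] M. Kearns and L. Saul, *Large deviation methods for approximate probabilistic inference*, Proc. 14th Conference on Uncertainty in Artificial Intelligence (1998)
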